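\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\A{\mathcal{A}}
\def\S{\mathcal{S}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\V{\mathcal{V}}
\def\M{\mathcal{M}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\st}{\operatorname{star}}
\newcommand{\el}{\operatorname{elu}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Price of Stochastic Transitions: A Characterization and a Tight Separation for RL under $Q^\pi$ Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

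\begin{abstract}
We study which function classes permit sample-efficient reinforcement learning when they contain the $Q$-function of every policy. We show that the \emph{star number} of the class characterizes polynomial sample complexity in three settings: with a generative model, with local access to a simulator, and online with deterministic transitions, random initial states and random rewards. Our algorithms need no bound on the eluder dimension, on covering numbers or on coverage. The converse applies to learners that tolerate inverse-polynomial misspecification and a known shift and rescaling of the class.

Our main result is that this equivalence fails for online learning with stochastic transitions. We construct a class whose star number and log-cardinality are polynomial in the horizon $H$, so that \emph{every} MDP it realizes is easy in the three settings above, but for which online learning with two actions needs $2^{\Omega(\sqrt H)}$ episodes. We also prove a matching upper bound of $2^{\widetilde O(\sqrt H)}$ for all such classes. Hence a simulator can be indispensable under exact $Q^\pi$ realizability, and guarantees for deterministic dynamics do not extend to stochastic dynamics in general.
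\end{abstract}

\section{Introduction}

A basic question in reinforcement learning (RL) is whether a good representation of value functions is enough for sample-efficient learning \citep{du}. One standard meaning of ``good'' is \emph{$Q^\pi$ realizability}: a given class $\F$ contains the $Q$-function of every policy. This assumption alone does not suffice, because a small class can describe a binary tree with one rewarding leaf. One must therefore ask which classes work, and whether the answer depends on how the learner interacts with the environment.

For linear classes, the mode of interaction does not affect whether polynomially many samples suffice. They suffice with a generative model \citep{du,lattimore}, with local access to a simulator \citep{yin,weisz22}, and online \citep{weisz23}. Beyond linear classes, \citet{ke} showed that a simulator is unnecessary when transitions are deterministic and $\F$ has small eluder dimension and covering number. They asked whether their approach extends to stochastic transitions. Together, these results suggest that under $Q^\pi$ realizability neither simulators nor deterministic dynamics change which classes are learnable.

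In this paper, we determine the classes that are learnable with a simulator or with deterministic dynamics, and we show that some of them are not learnable online with stochastic dynamics. The relevant parameter is the star number \citep{hanneke,foster}. It is the largest number of points at which one function in $\F$ can be changed, one point at a time, without leaving $\F$.
\begin{itemize}
\item A polynomial star number suffices with local access (Theorem~\ref{thm:local}), and it suffices online when transitions are deterministic (Theorem~\ref{thm:det}). It is also necessary, even with a generative model (Theorem~\ref{thm:char}).
\item There is a class with $\poly(H)$ star number at every scale and $\poly(H)$ log-cardinality for which online RL needs $2^{\Omega(\sqrt H)}$ episodes (Theorem~\ref{thm:lower}). The hard MDPs have two actions and are exactly realizable.
\item For all such classes, $2^{\widetilde O(\sqrt H)}$ online episodes suffice at constant accuracy with two actions (Theorem~\ref{thm:upper}). The exponent $\sqrt H$ is therefore tight up to logarithmic factors.
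\end{itemize}

It is easy to separate simulators from online access on a particular family of MDPs: write the optimal policy into a state that is reached with tiny probability. This does not give a separation for a function class, since the class usually also realizes MDPs in which that state is missing. Our construction has to force the hint to be present in every MDP that the class realizes. We do this by making every $Q$-function that has a large spike along a secret path also reveal the secret through its values elsewhere.

All our results concern sample complexity. We do not address the computational question for linear classes.

\section{Related Work}

\paragraph{$Q^\pi$ Realizability.} Table~\ref{table} summarizes the closest results. Our algorithms use policy search by dynamic programming \citep{bagnell} with core sets, as in \citet{yin} and \citet{weisz22}. Like those works, we compare the learned policy with a virtual one that differs from it only on unexplored states. Two ideas come from \citet{weisz23}: ignoring states at which all actions have nearly the same value, and obtaining realizable functions by changing a policy at a single stage. \citet{ke} use such changes for deterministic dynamics, and \citet{mhammedi} gives an oracle-efficient online algorithm for linear classes.

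\paragraph{Star Number and Eluder Dimension.} \citet{hanneke} introduced the star number for active learning. \citet{foster} gave a real-valued version and related it to disagreement coefficients; Lemma~\ref{lem:width} is a variant of their bound. The eluder dimension has two common definitions. The original one \citep{russo}, used by \citet{ke}, lets both compared functions vary along the sequence. The \emph{centered} one \citep{foster,li22} keeps one of them fixed. Our hard class has polynomial centered eluder dimension, while its eluder dimension in the original sense is exponential.

\paragraph{Separations between Access Models.} For linear $Q^*$ with a suboptimality gap, simulators are exponentially more powerful than online access \citep{wang,li21}. That assumption concerns only the optimal policy. \citet{mfr} give positive results for local simulators under coverability, and \citet{rohatgi} prove computational separations. The closest analogue of our results is in agnostic policy learning, where \citet{jia} show that spanning capacity characterizes learning with a generative model but not online learning. To our knowledge, no statistical separation was known for a function class under $Q^\pi$ realizability.

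\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Function class & Access & Transitions & Samples\\
\midrule
\citet{lattimore} & linear & generative & stochastic & polynomial\\
\citet{yin} & linear & local & stochastic & polynomial\\
\citet{weisz23} & linear & online & stochastic & polynomial\\
\citet{ke} & small eluder dim.\ and cover & online & deterministic & polynomial\\
\midrule
Theorem~\ref{thm:local} & small star number & local & stochastic & polynomial\\
Theorem~\ref{thm:det} & small star number & online & deterministic & polynomial\\
Theorems~\ref{thm:lower}, \ref{thm:upper} & small star number and $\log|\F|$ & online & stochastic & $2^{\widetilde\Theta(\sqrt H)}$\\
\bottomrule
\end{tabular}
\caption{Sample complexity under $Q^\pi$ realizability.}\label{table}
\end{table}

\section{Preliminaries}

An MDP has a countable state space $\S$ partitioned into stages $\S_1,\dots,\S_H$, an action set $\A$ of finite size $A\ge2$, a transition kernel $P$, and an initial distribution $\mu$. Rewards are nonnegative, may be random, and sum to at most $1$ along any trajectory from any state. A policy is a map $\pi:\S\to\A$, with value functions $Q^\pi,V^\pi$ and value $J(\pi)=\E_\mu V^\pi$. We fix a policy $\pi^*$ that is optimal at every state and write $Q^*,V^*,J^*$ for its values. The performance difference identity \citep{kakade} is
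\begin{equation}\label{eq:pdl}
J(\pi')-J(\pi)=\sum_{h=1}^H\E_{\pi'}\big[Q^\pi(s_h,\pi'(s_h))-Q^\pi(s_h,\pi(s_h))\big].
\end{equation}
The same identity, summed over later stages, holds for $Q^{\pi'}(x)-Q^\pi(x)$ at any pair $x=(s,a)$.

With \emph{online} access, the learner runs episodes from $\mu$. With \emph{local} access, it can also restart from any state it has seen. With a \emph{generative model}, it can restart from any state. A sample is one transition.

\begin{assumption}[$Q^\pi$ Realizability]\label{ass}
The learner is given a class $\F$ of real functions on $\S\times\A$. For every policy $\pi$ and stage $h$, some $f_h^\pi\in\F$ satisfies $|f_h^\pi-Q^\pi|\le\kappa$ on $\S_h\times\A$.
\end{assumption}
We choose $f^\pi_h$ so that it depends only on the actions of $\pi$ after stage $h$.

\begin{definition}[Star Number]
A $(\Delta,\gamma)$-star of size $N$ consists of points $x_1,\dots,x_N$ and functions $f_0,\dots,f_N\in\F$ such that, for all $i\ne j$ in $[N]$,
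\[
|f_i(x_i)-f_0(x_i)|\ge\Delta,\qquad |f_i(x_j)-f_0(x_j)|\le\gamma .
\]
We write $\st_\F(\Delta,\gamma)$ for the supremum of such $N$.
\end{definition}

\begin{definition}[Centered Eluder Dimension]
$\el_\F(\Delta)$ is the supremum of $N$ for which there are $x_1,\dots,x_N$ and $f_0,\dots,f_N\in\F$ with $|f_i(x_i)-f_0(x_i)|>\Delta$ and $\sum_{j<i}(f_i(x_j)-f_0(x_j))^2\le\Delta^2$ for all $i\in[N]$.
\end{definition}

A $(\Delta,\Delta/(E+2))$-star of size $E+1$ is such a sequence at scale $\Delta/2$. Hence
\begin{equation}\label{eq:elu-star}
\el_\F(\Delta/2)\le E\quad\Longrightarrow\quad \st_\F\big(\Delta,\Delta/(E+2)\big)\le E.
\end{equation}

A $d$-dimensional linear class has $\st_\F(\Delta,\gamma)\le d$ for $\gamma<\Delta/d$, since a strictly diagonally dominant matrix is nonsingular. The star number can also be small when the eluder dimension and the sup-norm covering number are infinite. For example, take all nondecreasing functions from $\R$ to $[0,1]$, and sort the points of a $(\Delta,\Delta/2)$-star. Every interior point has a neighbor at which $f_0$ differs by at least $\Delta/2$, so $\st_\F(\Delta,\Delta/2)\le 4/\Delta+2$.

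\section{Warmup: Policy Iteration with Local Access}\label{sec:local}

In this section and the next, $0<\gamma<\Delta<1$, $\kappa\le\gamma/16$, and $d\ge\st_\F(\Delta,\gamma)$ is a positive integer known to the learner. We write $\delta_0$ for the failure probability allowed in each subroutine.

\subsection{The Algorithm}

\paragraph{Teaching Sets.} The subroutine $\textsc{Teach}(Y,\pi)$ receives a list $Y$ of states in $\S_h$ and a policy for the later stages. It builds a set $T$ of pairs, initially empty. Each $x\in T$ has a Monte Carlo estimate $\hat q(x)$ of $Q^\pi(x)$ with accuracy $\gamma/16$. Define
\[
\V=\{g\in\F:|g-\hat q|\le\gamma/2\text{ on }T\},\qquad
U=\Big\{x\in Y\times\A:\sup_{g,g'\in\V}|g(x)-g'(x)|>2\Delta\Big\}.
\]
The subroutine performs $r=\lceil\log_2((|Y|A+1)/\delta_0)\rceil$ iterations. In each one, if $U\neq\emptyset$, it adds $2d$ independent uniform elements of $U$ to $T$. Thus $|T|\le k:=2dr$. It returns $T$ and any $\hat f\in\F$ with $|\hat f-\hat q|\le\gamma/8$ on $T$.

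\paragraph{Updating Roll-in Distributions.} Algorithm~\ref{alg} keeps a list $\D_h$ of distributions on $\S_h$, each of which can be sampled with local access. It rebuilds the teaching sets in every round and keeps the distributions of rollouts that start from them. Each list has at most $K=1+N(Hk+1)$ entries.

\begin{algorithm}[ht]
\caption{Policy Iteration with Teaching Sets}\label{alg}
\begin{algorithmic}[1]
\State For each $h$, let $\D_h$ contain the law of $s_h$ under an arbitrary fixed policy
\For{$i=1,\dots,N$}
\For{$h=H,\dots,1$}
\State Draw a list $Y$ of $m$ independent states from the uniform mixture of $\D_h$
\State $(T_h,\hat f_h)\gets\textsc{Teach}(Y,\pi_i)$, and let $\pi_i$ be greedy for $\hat f_h$ on $\S_h$
\EndFor
\State For each $x\in\bigcup_hT_h$ and each later stage $h'$, add to $\D_{h'}$ the law of $s_{h'}$ under $\pi_i$ started at $x$
\State For each $h'$, add to $\D_{h'}$ the law of $s_{h'}$ under $\pi_i$ started from $\mu$
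\EndFor
\State Estimate each $J(\pi_i)$ to accuracy $\eps/4$ and return the best policy
\end{algorithmic}
\end{algorithm}

\subsection{The Analysis}

Proofs are in Appendix~\ref{app:local}. Say that $T$ \emph{determines} $x$ around $f$ if every $g\in\F$ with $|g-f|\le\gamma$ on $T$ has $|g(x)-f(x)|\le\Delta$.

\begin{lemma}\label{lem:loo}
Fix $f\in\F$ and draw $x,x_1,\dots,x_{2d}$ independently from any distribution. With probability at least $1/2$, the set $\{x_1,\dots,x_{2d}\}$ determines $x$ around $f$.
\end{lemma}

For a call to \textsc{Teach}, say that a state $s\in\S_h$ is \emph{taught} if every $g\in\F$ with $|g-f_h^\pi|\le\gamma/4$ on $T$ has $|g-f^\pi_h|\le2\Delta$ on $\{s\}\times\A$.

\begin{lemma}\label{lem:teach}
With probability at least $1-3\delta_0$, the following hold.
\begin{enumerate}
\item[(a)] Every state in $Y$ is taught.
\item[(b)] If $Y$ consists of $m\ge k+\eta^{-1}\big(k\ln(mA+1)+\ln(1/\delta_0)\big)$ independent draws from $\nu$, then the untaught states have $\nu$-probability at most $\eta$.
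\item[(c)] If a policy $\tilde\pi$ has $|Q^{\tilde\pi}-Q^\pi|\le\gamma/8$ on $T$, then at every taught state the greedy action of $\hat f$ maximizes $Q^{\tilde\pi}$ up to $10\Delta$.
\end{enumerate}
\end{lemma}

The usual core-set analysis bounds the number of times a new uncertain pair can appear. A small star number gives no such bound. We instead count discoveries of states where the action matters for $Q^*$, although the learner cannot recognize these states. Let $\range(s)=V^*(s)-\min_aQ^*(s,a)$, and call $s$ \emph{pivotal} if $\range(s)>2\Delta$.

Set $C=16NH/\gamma$ and $\eta=\Delta/(CK)$, and take $m$ as in Lemma~\ref{lem:teach}(b). In round $i$, let $\pi^\dagger$ follow $\pi^*$ on pivotal states and $\pi_i$ elsewhere. Let $\nu^\dagger_h$ be its state distribution at stage $h$, and let $\lambda_h$ be the sum of the distributions in $\D_h$ at the start of the round. Define
\[
B_i=\bigcup_h\{s\in\S_h:\ s\text{ is pivotal and }\nu_h^\dagger(s)>C\lambda_h(s)\}.
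\]
Call the round \emph{quiet} if a rollout of $\pi_i$ from $\mu$, and the continuation of $\pi_i$ after any pair in $\bigcup_hT_h$, each visit $B_i$ with probability at most $\gamma/8$.

\begin{lemma}\label{lem:quiet}
If round $i$ is quiet and its calls to \textsc{Teach} succeed, then $J^*-J(\pi_i)\le14H\Delta$.
\end{lemma}

A round that is not quiet finds a new set of pivotal states. Acting badly on any one of these sets changes $Q^*$ at the preceding stage, and many such changes form a star.

\begin{lemma}\label{lem:loud}
Let $\Delta'=\Delta\gamma/(16H)$ and $0<\gamma'<\Delta'$. If $\kappa\le\gamma'/4$, $\st_\F(\Delta',\gamma')\le d$ and $N>5Hd/\gamma'$, then some round is quiet.
\end{lemma}

\begin{theorem}\label{thm:local}
Let $\eps\in(0,1)$, $\Delta=\eps/(28H)$, $0<\gamma<\Delta$, $\Delta'=\Delta\gamma/(16H)$ and $0<\gamma'<\Delta'$. Suppose that $\st_\F(\Delta,\gamma)$ and $\st_\F(\Delta',\gamma')$ are at most $d$, and that Assumption~\ref{ass} holds with $\kappa\le\gamma'/4$. With local access, Algorithm~\ref{alg} returns an $\eps$-optimal policy with probability at least $1-\delta$, using $\poly(d,H,1/\gamma',\log A,\log(1/\delta))$ samples.
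\end{theorem}

\section{Deterministic Transitions and the Characterization}\label{sec:det}

We now assume only online access, and that each $P(\cdot\mid s,a)$ is a point mass. Initial states and rewards remain random. We may discard states that cannot be reached from $\S_1$. Proofs are in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:few}
With deterministic transitions, each stage $h\ge2$ has at most $d$ pivotal states.
\end{lemma}

\paragraph{Anchors.} An \emph{anchor} is a state at a stage $h\ge2$, stored together with a way of reaching it with probability at least $\eta/2$, where now $\eta=\Delta/(Ad)$. A restart at an anchor can be simulated with $O(\eta^{-1}\log(1/\delta_0))$ episodes. Any state reached from an anchor by a fixed sequence of actions can be made an anchor with \emph{no further loss of probability}. This property fails for stochastic transitions.

\paragraph{The Algorithm.} Start with no anchors and perform $Hd$ rounds, each of which builds a policy $\pi$.
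\begin{enumerate}
\item For $h=H,\dots,2$, run \textsc{Teach} on the anchors in $\S_h$ to get $(T_h,\hat f_h)$, and let $\pi$ be greedy for $\hat f_h$.
\item Run $m$ episodes that take a uniform first action and then follow $\pi$. Among the functions in $\F$ with values in $[-1,2]$ on $\S_1\times\A$, let $\hat f_1$ minimize the mean squared error on the returns up to $\Delta$. Let $\pi$ be greedy for $\hat f_1$ on $\S_1$.
\item Add as anchors the states on the $\pi$-paths from $\bigcup_hT_h$, and the states at stages $h\ge2$ seen in at least $3\eta m/4$ of the $m$ episodes.
\end{enumerate}
Finally, evaluate the policies to accuracy $\eps/4$ and return the best. By Lemma~\ref{lem:few}, some round adds no new pivotal anchor. We show that the policy of that round is near-optimal.

\begin{theorem}\label{thm:det}
Let $\eps\in(0,1)$, $\Delta=\eps^2/(10^4AH)$ and $0<\gamma<\Delta$. Suppose that transitions are deterministic, that $\st_\F(\Delta,\gamma)\le d$, and that Assumption~\ref{ass} holds with $\kappa\le\gamma/16$. The algorithm above returns an $\eps$-optimal policy with probability at least $1-\delta$, using $\poly(d,H,A,1/\gamma,\log(1/\delta))$ online episodes.
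\end{theorem}

\paragraph{The Characterization.} Let $(\F_n)$ be a sequence of classes, with $\F_n\subseteq[0,1]^{X_n}$ for arbitrary sets $X_n$. A \emph{representation from $\F_n$} is a class
\[
\{\,b+\omega\cdot(f\circ\phi):f\in\F_n\,\},
\]
where $\phi:\S\times\A\to X_n$, $b:\S\times\A\to\R$ and $\omega:\S\times\A\to[-1,1]$ are known to the learner. Allowing $b$ and $\omega$ prevents a class from counting as learnable merely because its values are too rigid to fit any difficult MDP.

Call $(\F_n)$ \emph{learnable} in a given setting if there is a polynomial $p=p(n,H,A,1/\eps)$ with the following property. Whenever a representation from $\F_n$ satisfies Assumption~\ref{ass} with $\kappa\le1/p$, a learner that knows the representation can find an $\eps$-optimal policy with probability at least $2/3$ from $p$ samples.

\begin{theorem}\label{thm:char}
For every sequence $(\F_n)$, the following are equivalent.
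\begin{enumerate}
\item[(i)] There is a polynomial $p$ with $\st_{\F_n}\big(\Delta,1/p(n,1/\Delta)\big)\le p(n,1/\Delta)$ for all $n$ and $\Delta\in(0,1]$.
\item[(ii)] $(\F_n)$ is learnable with a generative model.
\item[(iii)] $(\F_n)$ is learnable with local access.
\item[(iv)] $(\F_n)$ is learnable online in MDPs with deterministic transitions.
\end{enumerate}
\end{theorem}

\section{Online RL with Stochastic Transitions}\label{sec:lower}

In this section we show that online RL with stochastic transitions cannot be added to Theorem~\ref{thm:char}. Proofs are in Appendix~\ref{app:lower}.

\subsection{The Construction}

Fix $n\ge2$ and a prime $q\in[20n^3,40n^3]$. Let $Y=\mathbb F_q^2$, $M=q^2$ and $p=1/(10n^2)$. We call the elements of $Y$ \emph{labels}. For a secret word $z\in\{0,1\}^n$, define
\[
C_z=\Big\{\Big(t,\sum_{i=1}^nz_it^i\Big):t\in\mathbb F_q\Big\}.
\]
Each $C_z$ has $q$ elements and contains $(0,0)$, and $|C_z\cap C_{z'}|\le n$ for $z\ne z'$. We also need one sign vector for each binary word of length less than $n$, with these vectors in general position.

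\begin{lemma}\label{lem:xi}
There are vectors $\xi_v\in\{-1,1\}^Y$, indexed by the binary words $v$ of length less than $n$, and a number $K_0=O(M\log M)$ with the following property. Let $y_1,\dots,y_{2n}$ be distinct labels, let $b_1,\dots,b_{2n}\in[-2q,2q]^Y$ satisfy $b_i(y_j)=\one\{i=j\}$, and let $\tau_1,\dots,\tau_{2n}\in\R$. Then fewer than $K_0$ words $v$ satisfy $|\langle\xi_v,b_i\rangle-\tau_i|\le1/2$ for all $i$.
\end{lemma}

\paragraph{States.} The MDP $\M_z$ has actions $\{0,1\}$ and horizon $H=n^2+1$. It consists of $n$ \emph{levels} of $n$ steps each, followed by a final stage. At step $j\in\{0,\dots,n-1\}$ of a level there are \emph{tree states} $(y,v,\sigma)\in Y\times\{0,1\}^j\times\{-1,1\}$ and \emph{idle states} $(y,\bot)$. The final stage has one state for each label. Every stage also has a dead state, which leads only to dead states.

To \emph{enter level $\ell\le n$ with label $y$} is to move to $(y,\emptyset,\sigma)$ with a fresh uniform sign $\sigma$. To enter level $n+1$ with label $y$ is to move to the final state $y$. That state pays $\one\{y\in C_z\}$, and there are no other rewards. Each episode begins by entering level $1$ with label $(0,0)$.

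\paragraph{Transitions.} A step first produces a pair $(y',v')$.
\begin{itemize}
\item An idle state $(y,\bot)$ produces $(y,\bot)$.
\item A tree state $(y,v,\sigma)$ with action $a$ produces $(y,va)$ with probability $1-p$. With probability $p$ it \emph{exits}. Given an exit, it produces $(y',\bot)$ with probability $(1+\sigma\xi_v(y'))/(2M)$ for each $y'\in Y$, and it dies with the remaining probability.
\end{itemize}
If $j<n-1$, the next state is $(y',v')$, with a fresh uniform sign appended when $v'\ne\bot$. If $j=n-1$, a fair coin is tossed as part of the same transition.
\begin{itemize}
\item On heads, the agent enters the next level with label $y'$.
\item On tails, if $v'=z$ and $y'\in C_z$, it enters the next level with a uniform label from $C_z$. Otherwise it dies.
\end{itemize}

\paragraph{The Function Class.} All the MDPs $\M_z$ have the same states and actions. Let $\F_n$ consist of the functions that equal $Q^\pi$ of $\M_z$ on one stage and vanish on the others, over all secrets, policies and stages. Assumption~\ref{ass} then holds in every $\M_z$ with $\kappa=0$.

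\subsection{The Analysis}

An agent that does not know $z$ survives each level with probability at most about $1/2$. It learns nothing about $z$, beyond eliminating wrong guesses, until it spells $z$ or survives all the levels.

\begin{lemma}\label{lem:hard}
Every $\M_z$ has $J^*\ge0.9$. For every algorithm that uses $T$ online episodes, there is a secret $z$ for which the expected value of its output policy in $\M_z$ is at most $(T+1)(n+1)2^{-n}$.
\end{lemma}

The main work is to show that $\F_n$ has no large star. For $V\in\R^Y$, write $\bar V$ for its average over $Y$ and $m_z(V)$ for its average over $C_z$. Call $V\in[0,1]^Y$ \emph{marked by $z$} if $V=c\one+U$, where $c\ge0$, $U\ge0$ is supported on $C_z$, and
\begin{equation}\label{eq:marked}
\max_{y\in C_z\setminus Z}U(y)\ge m_z(V)/2\qquad\text{for every $Z\subseteq Y$ with $|Z|\le2n^2$}.
\end{equation}
For a pair $x$ at step $j$ of a level, put $\theta_j=(1-p)^{n-j}$ and
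\begin{equation}\label{eq:L}
L_V(x)=\frac{\theta_j}{2}V(y)+\frac{1-\theta_j}{4}\bar V+\frac{p\sigma}{4M}\langle\xi_v,V\rangle
\qquad\text{if }x=((y,v,\sigma),a).
\end{equation}
Set $L_V=V(y)/2$ at the idle state $(y,\bot)$ and $L_V=0$ at the dead state.

\begin{lemma}\label{lem:form}
At step $j$ of any level, every $Q^\pi$ of $\M_z$ has the form
\begin{equation}\label{eq:form}
Q^\pi(x)=L_V(x)+\beta(y)\,\one\{x=((y,v,\sigma),a)\text{ with }va=z_1\cdots z_{j+1}\},
\end{equation}
where $V$ is marked by $z$ and $0\le\beta\le m_z(V)/2$. Moreover, $\log|\F_n|\le\poly(n)$.
\end{lemma}

We call the second term in \eqref{eq:form} the \emph{spike}. The spikes alone would form an exponentially large star. However, a large spike forces $m_z(V)$ to be large, and \eqref{eq:marked} shows that no policy can then erase the trace of $C_z$ from $V$. The last term of \eqref{eq:L} exposes this trace at the other nodes of the tree. As a result, functions with large spikes and many different secrets cannot all stay close to one center.

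\begin{lemma}\label{lem:elu}
$\el_{\F_n}(\Delta)\le\poly(n)$ for every $\Delta>0$, with a polynomial that does not depend on $\Delta$.
\end{lemma}

Lemmas~\ref{lem:hard}--\ref{lem:elu} give our main result.

\begin{theorem}\label{thm:lower}
For every $n\ge2$, the class $\F_n$ has the following properties, for some $d\le\poly(n)$.
\begin{enumerate}
\item[(a)] $\ln|\F_n|\le d$, and $\el_{\F_n}(\Delta)\le d$ and $\st_{\F_n}(\Delta,\Delta/d)\le d$ for all $\Delta>0$. In particular, $(\F_n)$ is learnable with a generative model, with local access, and online with deterministic transitions.
\item[(b)] Consider any online algorithm that uses $T\le 2^n/(10(n+1))-1$ episodes. There is an MDP with two actions and horizon $H=n^2+1$, satisfying Assumption~\ref{ass} for $\F_n$ with $\kappa=0$, in which the algorithm returns a $1/2$-optimal policy with probability at most $1/4$.
\end{enumerate}
\end{theorem}

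\paragraph{A Matching Upper Bound.} Importance sampling handles a window of $w$ stages at cost $A^{O(w)}$. With a small star number, passing from one window to the next costs only a polynomial factor. Balancing the two costs shows that the exponent in Theorem~\ref{thm:lower} cannot be improved beyond logarithmic factors.

\begin{theorem}\label{thm:upper}
Let $\F$ be a class of $[0,1]$-valued functions that satisfies Assumption~\ref{ass} with $\kappa=0$. Suppose that $d\ge2$, $\ln|\F|\le d$, and $\st_\F(\Delta,\Delta/d)\le d$ for all $\Delta>0$. For $\eps\in(0,1)$, an online algorithm finds an $\eps$-optimal policy with probability at least $1-\delta$ using
\[
\poly(dAH/\eps)\cdot\exp\Big(O\big(\sqrt{H\log A\cdot\log(dAH/\eps)}\big)\Big)\cdot\log(2/\delta)
\]
episodes.
\end{theorem}

\section{Discussions and Open Problems}

\paragraph{Which Eluder Dimension.} Fix a level of $\M_z$, and compare the policy that always spells $z$ with the policy that errs only at the last step of that level. At step $n-2$, their $Q$-functions differ by a constant amount on the path of $z$ with label $(0,0)$, and they agree off the path. So $\F_n$ has exponential eluder dimension in the original sense, where both functions may vary. Theorem~\ref{thm:lower} therefore does not rule out an extension of the bound of \citet{ke} under their own hypothesis. It shows that such an extension must use the freedom to vary both functions, which Theorem~\ref{thm:det} does not need.

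\paragraph{An Online Characterization.} A small star number is necessary but not sufficient for online learning with stochastic transitions. We do not know a parameter that characterizes this setting for arbitrary classes. We have also not optimized the polynomials in Theorems~\ref{thm:local} and~\ref{thm:det}.

\appendix

\section{Missing Proofs in Section~\ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Among any $2d+1$ points, those not determined by the others form a $(\Delta,\gamma)$-star with center $f$. So there are at most $d$ of them. By exchangeability, $x$ is one of them with probability at most $d/(2d+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:teach}]
Write $f=f_h^\pi$. With $O(\gamma^{-2}\log(k/\delta_0))$ rollouts per pair, all estimates are accurate except with probability $\delta_0$. Accurate estimates satisfy $|\hat q-f|\le\gamma/16+\kappa\le\gamma/8$. In that case $\V$ contains every $g\in\F$ within $\gamma/4$ of $f$ on $T$, and every member of $\V$ is within $\gamma$ of $f$ on $T$. Also, $\hat f$ exists and is within $\gamma/4$ of $f$ on $T$.

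(a) We use a halving argument from active learning \citep[see][]{kane}. While the estimates are accurate, any pair determined around $f$ by the $2d$ new points leaves $U$. By Lemma~\ref{lem:loo}, each iteration therefore at least halves the expectation of $|U|\cdot\one\{\text{all estimates so far are accurate}\}$. After $r$ iterations this expectation is at most $\delta_0$. When the estimates are accurate and $U=\emptyset$, every state in $Y$ is taught.

(b) This is a sample compression argument \citep{lw}. The function $f$ is fixed before $Y$ is drawn, so the set of taught states depends only on $T$. There are at most $(mA+1)^k$ ways to specify $T$ by sample indices and actions. For each of them, at least $m-k$ samples are independent of $T$. So the probability that the untaught set has mass above $\eta$ and contains no sample is at most $e^{-\eta(m-k)}$. The union bound gives $\delta_0$.

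(c) On $T$ we have $|f_h^{\tilde\pi}-f|\le\gamma/8+2\kappa\le\gamma/4$. At a taught state, both $f_h^{\tilde\pi}$ and $\hat f$ are thus within $2\Delta$ of $f$. Hence $|\hat f-Q^{\tilde\pi}|\le4\Delta+\kappa\le5\Delta$ for every action.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quiet}]
The policy $\pi^\dagger$ differs from $\pi^*$ only at states of range at most $2\Delta$, so \eqref{eq:pdl} gives $J^*-J(\pi^\dagger)\le2H\Delta$.

Let $\tilde\pi$ follow $\pi^*$ on $B_i$ and $\pi_i$ elsewhere. Couple $\tilde\pi$ and $\pi_i$ until they visit $B_i$. Since the round is quiet, $|J(\tilde\pi)-J(\pi_i)|\le\gamma/8\le\Delta$, and $|Q^{\tilde\pi}-Q^{\pi_i}|\le\gamma/8$ on every $T_h$.

Now apply \eqref{eq:pdl} to $J(\pi^\dagger)-J(\tilde\pi)$. These policies differ only at pivotal states outside $B_i$. At such states $\tilde\pi$ is greedy for $\hat f_h$, and $\nu_h^\dagger\le C\lambda_h$. By Lemma~\ref{lem:teach}(c), the taught ones contribute at most $10\Delta$ per stage. By Lemma~\ref{lem:teach}(b), the untaught ones have $\nu_h^\dagger$-probability at most $CK\eta=\Delta$. Hence $J(\pi^\dagger)-J(\tilde\pi)\le11H\Delta$. Adding the three bounds proves the lemma.
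\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loud}]
Suppose that no round is quiet. We have $B_i\cap\S_1=\emptyset$, because $\mu\in\D_1$ and $C\ge1$. So each round $i$ adds to some $\D_h$ with $h\ge2$ a distribution $\nu_i$ with $\nu_i(B_i)>\gamma/(8H)$. Fix a stage $h$ shared by a set $I$ of at least $N/H$ rounds.

By the definition of $B_j$, the measure $\lambda_h$ of round $j$ gives $B_j$ mass at most $1/C$. Thus $\nu_i(B_j)\le1/C$ for $i<j$ in $I$. The sets
\[
B_i'=(B_i\cap\S_h)\setminus\bigcup_{j\in I,\,j>i}B_j\qquad(i\in I)
\]
are disjoint, and $\nu_i(B_i')\ge\gamma/(8H)-N/C=\gamma/(16H)$. Since $\nu_i$ is a mixture of one-step transition laws, some $x_i\in\S_{h-1}\times\A$ has $P(B_i'\mid x_i)\ge\gamma/(16H)$.

Let $\pi^{(i)}$ take an action minimizing $Q^*$ on $B_i'$ and follow $\pi^*$ elsewhere. For $x\in\S_{h-1}\times\A$,
\[
g_i(x):=Q^*(x)-Q^{\pi^{(i)}}(x)=\sum_{s\in B_i'}P(s\mid x)\range(s).
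\]
Therefore $g_i\ge0$, $g_i(x_i)\ge2\Delta'$ and $\sum_{i\in I}g_i\le1$.

Join distinct $i,j\in I$ if $g_i(x_j)>\gamma'/2$ or $g_j(x_i)>\gamma'/2$. This graph has average degree at most $4/\gamma'$. By Tur\'an's theorem, it has an independent set of size at least $|I|/(1+4/\gamma')\ge|I|\gamma'/5>d$. Since $2\kappa\le\gamma'/2$, the points $x_i$ and functions $f_{h-1}^{\pi^{(i)}}$ indexed by this set form a $(\Delta',\gamma')$-star with center $f_{h-1}^{\pi^*}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $N=\lfloor5Hd/\gamma'\rfloor+1$ and $\delta_0=\delta/(4NH)$. With probability at least $1-\delta$, all calls to \textsc{Teach} and all final evaluations succeed. By Lemmas~\ref{lem:quiet} and~\ref{lem:loud}, some $\pi_i$ is $\eps/2$-optimal, so the output is $\eps$-optimal. The quantities $k$, $K$ and $1/\eta$ depend only logarithmically on $m$ and $A$. Hence the condition of Lemma~\ref{lem:teach}(b) is met by some $m=\poly(d,H,1/\gamma',\log A,\log(1/\delta))$, and the sample bound follows.
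\end{proof}

\section{Missing Proofs in Section~\ref{sec:det}}\label{app:det}

\subsection{The online algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Let $y_1,\dots,y_N$ be distinct pivotal states in $\S_h$, and let $x_i$ be a pair leading to $y_i$. Let $\pi^{(i)}$ take an action minimizing $Q^*$ at $y_i$ and follow $\pi^*$ elsewhere. Then $Q^*(x_j)-Q^{\pi^{(i)}}(x_j)=\range(y_i)\one\{i=j\}$. Since $2\kappa\le\gamma<\Delta$, the corresponding members of $\F$ form a $(\Delta,\gamma)$-star.
\end{proof}

\begin{lemma}\label{lem:ls}
There is $m=\poly(d,1/\gamma,\log(1/\delta_0))$ such that, for this or any larger number of episodes, step 2 gives $\E(\hat f_1-Q^\pi)^2\le68\Delta$ with probability at least $1-\delta_0$. The expectation is over $s\sim\mu$ and a uniform action.
\end{lemma}

\begin{proof}
Fix $m$ pairs at the first stage, and a function $f\in\F$ with values in $[-1,2]$ on that stage. By Lemma~\ref{lem:loo}, some $2d$ of the pairs determine at least half of them around $f$. Repeating on the rest gives a set $T_f$ of at most $k'=2d(\lfloor\log_2m\rfloor+1)$ pairs that determines all of them.

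Record $T_f$ and the values of $f$ on $T_f$, rounded down to multiples of $\gamma$. Two functions with the same record are within $\Delta$ on all $m$ pairs. This gives a $\Delta$-cover on the sample of size at most $((m+1)(3/\gamma+2))^{k'}$, and hence a $4\Delta$-cover of the squared losses, which lie in $[0,4]$.

We apply Pollard's inequality \citep[Theorem 9.1]{gyorfi}. For a class of $[0,b]$-valued functions, it says that some empirical mean deviates from its expectation by more than $t$ with probability at most $8\,\E\mathcal N_1(t/8)\exp(-mt^2/(128b^2))$, where $\mathcal N_1$ is the empirical $L_1$ covering number. With $b=4$ and $t=33\Delta$, this is at most $\delta_0$ for the stated $m$. Comparing $\hat f_1$ with $f_1^\pi$ then gives $\E(\hat f_1-Q^\pi)^2\le\kappa^2+\Delta+2t\le68\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Take $m$ as in Lemma~\ref{lem:ls}, and also at least a large constant times $\eta^{-2}\log(H/\delta_0)$. Singletons have VC dimension one, so with probability at least $1-\delta_0$ all empirical state frequencies in step 2 are accurate to $\eta/4$. Then every new anchor is valid, and every state at a stage $h\ge2$ visited with probability at least $\eta$ becomes an anchor.

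A round adds at most $2H/\eta+H^2k$ anchors, and $k$ is logarithmic in their number. So the total number of episodes is polynomial. We choose $\delta_0$ polynomially smaller than $\delta$ and condition on the success of all subroutines.

By Lemma~\ref{lem:few}, some round adds no new pivotal anchor. Let $\pi$ be its policy, and let $B$ be the set of pivotal states at stages $h\ge2$ that are not anchors. Let $\tilde\pi$ follow $\pi^*$ on $B$ and $\pi$ elsewhere. Let $\pi^\dagger$ follow $\pi^*$ on all pivotal states at stages $h\ge2$ and $\pi$ elsewhere.

No $\pi$-path from a teaching set meets $B$, so $Q^{\tilde\pi}=Q^\pi$ on every $T_h$. The policies $\pi^\dagger$ and $\tilde\pi$ differ only at pivotal anchors, all of which are taught. By \eqref{eq:pdl} and Lemma~\ref{lem:teach}(c), every $x\in\S_1\times\A$ satisfies
\[
Q^*(x)\le Q^{\pi^\dagger}(x)+2H\Delta\le Q^{\tilde\pi}(x)+12H\Delta
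\le Q^\pi(x)+12H\Delta+\one\{\text{the $\pi$-path from $x$ meets }B\}.
\]
Each of the at most $Hd$ states in $B$ has probability below $\eta$ in step 2. So when the first action is chosen by $\pi^*$, the indicator has expectation at most $AHd\eta=H\Delta$. By Lemma~\ref{lem:ls},
\[
J^*-J(\pi)\le13H\Delta+2\,\E_\mu\max_a|\hat f_1(s,a)-Q^\pi(s,a)|\le13H\Delta+2\sqrt{68A\Delta}\le\eps/2.
\]
The final selection loses at most another $\eps/2$.
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We may take all polynomials to be increasing and at least $2$.

Suppose (i) holds. At each point of a $(\Delta,\gamma)$-star of a representation we have $\Delta\le|\omega|\le1$, because $\F_n$ takes values in $[0,1]$. Such a star therefore yields a $(\Delta,\gamma/\Delta)$-star of $\F_n$. So every representation $\F$ satisfies $\st_\F(\Delta,\Delta/p(n,1/\Delta))\le p(n,1/\Delta)$. Theorems~\ref{thm:local} and~\ref{thm:det} now give (iii) and (iv), and (iii) implies (ii).

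For the converse we use the tree argument of \citet{du}. Suppose (ii) or (iv) holds with a polynomial $p$. Given $\Delta$, let $H$ be the least integer with $2^{H-1}>p_0+1$, where $p_0=p(n,H,2,3/\Delta)$. Both $2^H$ and $p_0$ are at most $\poly(n,1/\Delta)$. It suffices to show that $\F_n$ has no $(\Delta,1/p_0)$-star of size $2^{H+1}$.

Suppose it has one. Take a deterministic binary tree with $H$ stages, and let $\phi$ map its $2^{H+1}-2$ state-action pairs to distinct points of the star. At the pair mapped to $x_i$, set
\[
\omega=\frac{\Delta}{f_i(x_i)-f_0(x_i)},\qquad b=-\omega f_0(x_i).
\]
Give reward $\Delta$ to one uniformly chosen pair at the last stage. On each stage, every $Q^\pi$ is either zero or $\Delta$ times the indicator of one pair. So the representation satisfies Assumption~\ref{ass} with $\kappa=1/p_0$, and it does not depend on the rewarded pair.

Even with a generative model, $p_0$ samples find that pair with probability at most $p_0/2^H$. Any output is $\Delta/3$-optimal for at most one location of the reward. So the success probability is at most $(p_0+1)/2^H<1/2$, a contradiction.
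\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{The sign vectors}

\begin{proof}[Proof of Lemma~\ref{lem:xi}]
Choose all entries of all $\xi_v$ independently and uniformly. We may assume $|\tau_i|\le2qM+1$, since otherwise no word qualifies. Round the entries of $b_i$ to multiples of $1/(8M)$, and round $\tau_i$ to a multiple of $1/8$. This preserves $b_i(y_j)=\one\{i=j\}$ and raises the tolerance to at most $3/4$. There are $2^{O(nM\log M)}$ rounded choices of $(y_i,b_i,\tau_i)_{i\le2n}$.

Fix one choice and one word $v$, and condition on the entries of $\xi_v$ outside $\{y_1,\dots,y_{2n}\}$. The $i$th inequality then depends only on $\xi_v(y_i)$, and at most one of the two signs satisfies it. So $v$ qualifies with probability at most $2^{-2n}$, independently of the other words.

There are fewer than $2^n$ words, so the probability that at least $K_0$ of them qualify is at most $2^{-nK_0}$. The union bound over the rounded choices is below $1$ when $K_0$ is a large enough multiple of $M\log M$.
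\end{proof}

\subsection{Hardness of online learning}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
If the agent always spells $z$ and never exits, then it survives and its label stays in $C_z$. Hence $J^*\ge(1-p)^{n^2}\ge0.9$.

Let $\M_0$ be the same MDP, except that tails always kills the agent and all rewards are zero. It does not depend on $z$. An episode in $\M_z$ can be coupled with one in $\M_0$ until the agent completes the word $z$ or reaches the final stage alive.

Run the algorithm for $T$ episodes, and then run its output policy for one more. In $\M_0$, each episode completes at most $n$ words and reaches the final stage alive with probability at most $2^{-n}$. For uniformly random $z$, one of the two events therefore occurs in the $T+1$ episodes with probability at most $(T+1)(n+1)2^{-n}$. If neither occurs, the last episode earns nothing in $\M_z$. Some $z$ does no better than this average.
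\end{proof}

\subsection{The value functions}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
Let $V(y)$ be the value under $\pi$ of entering the next level with label $y$, and write $m=m_z(V)$. An idle state $(y,\bot)$ has value $V(y)/2$.

From a tree state at step $j$, the agent finishes the level without exiting with probability $\theta_j$, whatever its actions. Heads then contributes $\theta_jV(y)/2$. An exit from $(y,v,\sigma)$ has conditional value $\bar V/4+\sigma\langle\xi_v,V\rangle/(4M)$. At each later step the sign is uniform and independent of the word, so later exits have mean value $\bar V/4$. These contributions add up to $L_V(x)$.

Tails contributes $m/2$ times the probability of completing $z$ without exiting, provided $y\in C_z$. This probability is zero unless $va$ is a prefix of $z$, and it depends on $x$ only through $(y,va)$. This proves \eqref{eq:form} with $0\le\beta\le m/2$.

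We next show, by backward induction over levels, that $V$ is marked by $z$. Let $V'$ be the value of entering the current level. Averaging over the initial sign gives
\begin{equation}\label{eq:rec}
V'(y)=\frac{\theta_0}{2}V(y)+\frac{1-\theta_0}{4}\bar V+\frac m2\,g(y),
\end{equation}
where $g:Y\to[0,1]$ is supported on $C_z$. So if $V=c\one+U$ with $c\ge0$ and $U\ge0$ supported on $C_z$, then $V'$ has the same form with $U'=\theta_0U/2+mg/2$. At level $n+1$ we have $V=U=\one_{C_z}$.

Fix $Z$ with $|Z|\le2n^2$, and put $\zeta=1/(10n)\ge|Z|/q$. Let $u$, $u'$ and $g_0$ be the sums of $U$, $U'$ and $g$ over $C_z\setminus Z$, each divided by $q$. Since $\bar V\le m$, equation \eqref{eq:rec} gives
\[
u'=\frac{\theta_0u}{2}+\frac{mg_0}{2},\qquad m_z(V')\le\frac{(1+\zeta)m}{2}+\frac{mg_0}{2}.
\]
Thus $m\le\rho u$ with $\rho\ge1$ implies $m_z(V')\le\rho(1+\zeta)\theta_0^{-1}u'$. At level $n+1$ we can take $\rho=(1-\zeta)^{-1}$. So at every level we can take
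\[
\rho=(1-\zeta)^{-1}(1+\zeta)^n(1-p)^{-n^2}\le\tfrac{10}{9}\,e^{1/10}\,\tfrac{10}{9}<2 .
\]
The maximum of $U$ over $C_z\setminus Z$ is at least $u$, which proves \eqref{eq:marked}.

Finally, \eqref{eq:form} and \eqref{eq:rec} show that $Q^\pi$ depends only on the actions of $\pi$ at tree states whose word is a prefix of $z$. There are at most $2Mn^2$ such states, so $|\F_n|\le H2^n2^{2Mn^2}$.
\end{proof}

\subsection{Bounding the centered eluder dimension}

\begin{proof}[Proof of Lemma~\ref{lem:elu}]
Every transition probability is a multiple of $1/(80n^2M)$. Hence all values of all functions in $\F_n$ are multiples of $\Delta_0=(80n^2M)^{-H}$. An eluder sequence at a scale below $\Delta_0/2$ is therefore also one at scale $\Delta_0/2$. So we may assume $\Delta_0/2\le\Delta\le1$, and in particular $\log(1/\Delta)\le\poly(n)$.

\emph{A linear bound.} Let $D=2M+1$. Suppose that $\psi_i,w_i\in[-1,1]^D$, for $i\le N$, satisfy
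\begin{equation}\label{eq:lin}
|\langle\psi_i,w_i\rangle|>\Delta/2,\qquad\sum_{i'<i}\langle\psi_{i'},w_i\rangle^2\le\Delta^2 .
\end{equation}
Put $\Sigma_i=(\Delta^2/D)I+\sum_{i'<i}\psi_{i'}\psi_{i'}^\top$. Then $w_i^\top\Sigma_iw_i\le2\Delta^2$, so $\psi_i^\top\Sigma_i^{-1}\psi_i\ge1/8$ by Cauchy--Schwarz. Taking determinants gives $(9/8)^N\le(1+ND/\Delta^2)^D$. Hence $N\le\Lambda$ for some $\Lambda=O(D\log(2D/\Delta))\le\poly(n)$.

\emph{Reduction to one stage.} Take an eluder sequence $(x_i,f_i)$ at scale $\Delta$ with center $f_0$. Its points are distinct, and its subsequences are again eluder sequences. Each stage has at most $2(M+1)$ pairs that are not at tree states. It therefore suffices to bound the length $N$ when all $x_i$ are at tree states of a single stage, say step $j$ of some level.

On this stage, each $f_i$ has the form \eqref{eq:form} with some parameters $(z^i,V_i,\beta_i)$. If it vanishes there, take $V_i=\beta_i=0$ and any $z^i$. Call the first $j+1$ letters of $z^i$ the \emph{key} of $i$. For $x=((y,v,\sigma),a)$, call $v$ its \emph{node} and $va$ its \emph{word}.

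For a fixed key, $f_i(x)-f_0(x)$ is the inner product of $(V_i,\beta_i,-1)$ with a vector in $[-1,1]^D$ that depends only on $x$. By \eqref{eq:lin}, each key occurs at most $\Lambda$ times.

\emph{Removing interference.} Let $\gamma=p\Delta/(32M)$. Join $i'<i$ if at least one of the following holds:
\begin{itemize}
\item $x_{i'}$ and $x_i$ have the same node;
\item $i'$ and $i$ have the same key;
\item the word of $x_{i'}$ is the key of $i$;
\item $|f_i(x_{i'})-f_0(x_{i'})|>\gamma$.
\end{itemize}
Each $i$ has at most $G=4M+\Lambda+2M+(32M/p)^2$ earlier neighbors. Greedy coloring gives an independent set $I$ with $|I|\ge N/(G+1)$. Within $I$, the nodes are distinct, the secrets are distinct, and
\begin{equation}\label{eq:close}
f_i(x_{i'})=L_{V_i}(x_{i'}),\qquad|L_{V_i}(x_{i'})-f_0(x_{i'})|\le\gamma\qquad\text{for }i'<i.
\end{equation}

\emph{Small spikes.} Consider the $i\in I$ for which the spike of $f_i$ at $x_i$ is at most $\Delta/2$. For them, $|L_{V_i}(x_i)-f_0(x_i)|>\Delta/2$. By the equality in \eqref{eq:close}, the functions $L_{V_i}-f_0$ satisfy \eqref{eq:lin}. So there are at most $\Lambda$ such indices.

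\emph{Large spikes.} Let $I'$ consist of the remaining indices. By Lemma~\ref{lem:form}, each of them has $m_i:=m_{z^i}(V_i)>\Delta$. Suppose $|I'|>2n+1$. Among the last $2n+1$ indices of $I'$, let $o$ have the smallest $m_i$, and let $I''$ consist of the other $2n$. Write $V_i=c_i\one+U_i$ as in \eqref{eq:marked}.

For $i\in I''$, at most $2n^2$ labels of $C_{z^i}$ lie in the set $C_{z^{i'}}$ of another index $i'\in I''\cup\{o\}$. By \eqref{eq:marked}, some $y_i\in C_{z^i}$ lies in none of those sets and has $U_i(y_i)\ge m_i/2$. Define
\[
b_i=(U_i-U_o)/U_i(y_i)\qquad(i\in I'').
\]
Then $b_i(y_{i'})=\one\{i=i'\}$ for $i,i'\in I''$. Also $b_i\in[-2q,2q]^Y$, because $0\le U_i\le qm_i$ and $0\le U_o\le qm_o\le qm_i$.

Let $x=((y,v,\sigma),a)$ be the point of any earlier index of $I'$. By \eqref{eq:close}, $|L_{V_i}(x)-L_{V_o}(x)|\le2\gamma$ for all $i\in I''$. By \eqref{eq:L}, this difference equals
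\[
\frac{p\sigma}{4M}\langle\xi_v,U_i-U_o\rangle
\]
plus a term that depends on $x$ only through its \emph{type} $(y,\sigma,\langle\xi_v,\one\rangle)$. Consequently there are numbers $\tau_i$, depending only on $i$ and the type, such that
\[
|\langle\xi_v,b_i\rangle-\tau_i|\le\frac{4M}{p}\cdot\frac{2\gamma}{\Delta/2}=\frac12\qquad\text{for all }i\in I''.
\]
The nodes are distinct, so by Lemma~\ref{lem:xi} each type occurs fewer than $K_0$ times. There are at most $2M(M+1)$ types. Hence $|I'|\le2n+1+2M(M+1)K_0$, and
\[
N\le(G+1)\big(\Lambda+2n+1+2M(M+1)K_0\big)\le\poly(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) follows from Lemmas~\ref{lem:form} and~\ref{lem:elu}, implication \eqref{eq:elu-star} and Theorem~\ref{thm:char}. For (b), Lemma~\ref{lem:hard} gives a secret for which the output has expected value at most $0.1$. A $1/2$-optimal policy has value at least $0.4$, so the claim follows from Markov's inequality.
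\end{proof}

\subsection{The matching upper bound}

\begin{lemma}\label{lem:width}
Let $\F$ be as in Theorem~\ref{thm:upper}, let $\nu$ be a distribution on pairs, and let $f^*\in\F$. Suppose that every $f\in\V\subseteq\F$ has $\E_\nu|f-f^*|\le\beta$, where $0<\beta<1$. Then
\[
\E_\nu\max_{f\in\V}|f-f^*|\le\beta+4d^2\beta\ln(1/\beta).
\]
\end{lemma}

\begin{proof}
Write $e(x)$ for the maximum at $x$, and let $f_x$ attain it. Fix $t>0$ and draw $m=\lfloor t/(2d\beta)\rfloor+1$ independent points. Call $x_i$ good if $e(x_i)\ge t$ and $f_{x_i}$ is within $t/d$ of $f^*$ at all the other points. Given $x_i$, the second condition fails with probability at most $(m-1)d\beta/t\le1/2$. The good points form a $(t,t/d)$-star, so $m\,\P(e\ge t)/2\le d$. Thus $\P(e\ge t)\le4d^2\beta/t$, and integrating over $t\in[\beta,1]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
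Fix a window length $w\le H$, and let $\Gamma=(dAH/\eps)^c$ for a large absolute constant $c$. We define a recursive procedure $\textsc{Solve}(h,\nu,\alpha)$. Here $\nu$ is the law of $s_h$ under a known, possibly randomized, way of playing the first $h-1$ stages. The procedure returns a policy $\pi$ for stages $h,\dots,H$ with $\E_\nu[V^*-V^\pi]\le\alpha$. We first analyze it assuming that all estimates are accurate.

\emph{The last window.} Suppose at most $w+1$ stages remain. Consider the policies that are greedy at each of these stages for some member of $\F$, with fixed tie-breaking. One of them is optimal. Estimate all their values to accuracy $\alpha/2$ by importance sampling with uniform actions, and return the best.

\emph{Learning the values at the end of a window.} Otherwise let $h'=h+w$, and let $\Pi$ be the analogous class of greedy policies for stages $h,\dots,h'-1$. Then $|\Pi|\le|\F|^w$. Write $f^*=f_{h'}^{\pi^*}$. Maintain sets $\V\subseteq\F$ and $\Pi'\subseteq\Pi$, initially $\F$ and $\Pi$, and put
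\[
W(s)=\max_{a\in\A}\max_{f,g\in\V}|f(s,a)-g(s,a)|.
\]
Repeat the following steps.
\begin{enumerate}
\item For all $\pi\in\Pi'$, estimate $\E_\pi W(s_{h'})$ to accuracy $\alpha/32$ by importance sampling. Remove from $\Pi'$ the policies whose estimate is at most $3\alpha/32$. Stop if $\Pi'=\emptyset$.
\item Let $x$ be the pair at stage $h'$ obtained from $\nu$, a uniform policy in $\Pi'$ and a uniform action. Let $\nu'$ be the law of the next state. Put $\beta=\alpha/\Gamma$ and $\pi'=\textsc{Solve}(h'+1,\nu',\beta/6)$.
\item Let $R$ be the return from $x$ under $\pi'$. For all $f,g\in\F$, estimate $\E[\sgn(f(x)-g(x))(f(x)-R)]$ to accuracy $\beta/6$. Remove $f$ from $\V$ if this estimate exceeds $\beta/3$ in absolute value for some $g$.
\end{enumerate}

By the guarantee of the recursive call, $\E|f^*(x)-Q^{\pi'}(x)|\le\beta/6$, so $f^*$ is never removed. Every surviving $f$ satisfies
\[
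\E|f-f^*|=\E[\sgn(f-f^*)(f-R)]-\E[\sgn(f-f^*)(f^*-R)]\le\beta .
\]
The recursion has depth at most $H/w$, so $\beta\ge\eps(6\Gamma)^{-H/w-1}$ throughout. By Lemma~\ref{lem:width} and the choice of $\Gamma$, the updated $W$ satisfies
\[
\frac1{|\Pi'|}\sum_{\pi\in\Pi'}\E_\pi W(s_{h'})\le2A\big(\beta+4d^2\beta\ln(1/\beta)\big)\le\alpha/32 .
\]
At least half of $\Pi'$ therefore has $\E_\pi W\le\alpha/16$ and is removed in the next repetition. So the loop makes at most $\log_2|\Pi|+1$ recursive calls. Since $W$ only decreases, at the end $\E_\pi W(s_{h'})\le\alpha/8$ for every $\pi\in\Pi$.

\emph{Choosing the policy.} Pick any $f\in\V$, so that $|\max_af(\cdot,a)-V^*|\le W$ on $\S_{h'}$. For every $\pi\in\Pi$, estimate the expectation of the reward in the window plus $\max_af(s_{h'},a)$ to accuracy $\alpha/8$, and choose the best $\pi$. Following $\pi$ and then $\pi^*$ loses at most $\alpha/2$. Complete $\pi$ by calling \textsc{Solve} at stage $h'$, on the distribution that $\pi$ induces, with accuracy $\alpha/2$. The resulting policy loses at most $\alpha$.

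\emph{Sample complexity.} The call $\textsc{Solve}(1,\mu,\eps)$ generates at most $(2wd+2)^{H/w+1}$ calls. By Hoeffding's inequality and a union bound, all estimates are accurate with probability at least $1-\delta$ if each call uses $A^{2w+2}\,\Gamma^{O(H/w)}\log(2/\delta)$ episodes. Taking $w=\min\{H,\lceil\sqrt{H\log\Gamma/\log A}\,\rceil\}$ gives the stated bound.
\end{proof}

\end{document}
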